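# Optimal Resilience to Sensor Spoofing for Deterministic Anonymous Agents over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many spoofed sensors a strongly connected network of $N$ deterministic anonymous agents can tolerate, when every agent must estimate a common parameter. Any minority can be tolerated if all links are bidirectional, or if the agents know their exact out-degrees. Without out-degree information, we show that the optimal resilience index over networks with at most $k$ one-way links is exactly $1/(2^k+1)$. If the bidirectional links are $\lambda$-edge-connected, the optimal index tends to $1/(1+e^{x})$ as $\lambda\to\infty$ with $k/\lambda\to x$. Out-degree information is itself fragile. When out-degrees are at most a fixed $\Delta\ge3$, one unnoticed link failure lowers the worst-case number of tolerable sensors from $\lceil N/2\rceil-1$ to $2\log_\Delta N+O(\log\log N)$. One algorithm, with messages of polynomial size, attains these limits even when the graph, the parameter and the attacked set vary with time. The matching impossibility results allow unlimited memory and communication, but not distinct identifiers or randomization.

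## I. Introduction

Wireless sensor networks are often built from many identical devices that run one program and communicate by local broadcast. A basic task is for every device to learn a physical quantity that the network observes. In a sensor spoofing attack, an adversary falsifies some of the readings and leaves the processors and radios intact. The fraction of falsified readings that an estimator withstands is called its resilience index.

For undirected graphs, the saturated innovation algorithm of Chen, Kar and Moura [2] withstands every fraction below $1/2$. Bhattacharyya, Rokade and Kalaimani [1] point out that unequal power and interference make links unidirectional. Their Resilient Estimation through Weight Balancing (REWB) algorithm reaches the same threshold on directed graphs, using the balancing iteration of [3]. In both works the attacked agents must also recover the parameter, which is not required under Byzantine models [4].

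Weight balancing needs each agent's exact out-degree. However, a listener at the end of a one-way link cannot reply directly, so the out-degree is hard to obtain in just the networks that call for balancing. Two questions follow. How much resilience do one-way links cost when out-degrees are unavailable? How much survives when the out-degrees are slightly wrong?

The closest earlier work concerns exact computation in anonymous networks, which rests on views and graph fibrations [5]–[7]. Hendrickx and Tsitsiklis [8] showed that anonymous broadcasting agents cannot compute averages on general directed graphs without further information. Charron-Bost and Lambein-Monette [9] showed that symmetric links or known out-degrees make the frequencies of the inputs computable. Di Luna and Viglietta developed history trees for time-varying networks [10], [11], including directed ones [12]. Other work studies particular linear iterations under packet loss or local perturbations [13]–[15]. To our knowledge, the best resilience attainable when symmetry or degree information holds only approximately has not been determined.

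The contributions are as follows. All concern deterministic anonymous agents and the worst case over the stated networks.

- With at most $k$ one-way links and no out-degree information, the optimal resilience index is $1/(2^k+1)$. A single one-way link thus lowers it from $1/2$ to $1/3$ (Theorem 1).
- If the bidirectional links are $\lambda$-edge-connected, the governing quantity is $k/\lambda$. For large $\lambda$ the optimal index follows a logistic law in this ratio (Theorem 2).
- If the agents hold their designed out-degrees, bounded by a fixed $\Delta\ge3$, and one link may have failed, the optimal number of tolerated sensors is $2\log_\Delta N+O(\log\log N)$ (Theorem 3).
- As a by-product, we find the minimax error of average consensus with $k$ one-way links (Corollary 1).

Two tools are borrowed. Lemma 1 is the history argument of [10], [11], and Lemma 5 is a form of the lifting argument of [5], [7]. We prove both for completeness. The approximate counting bounds and the networks that match them are the new ingredients.

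*Notations.* The cardinality of a set $P$ is $|P|$, and $\|\cdot\|$ is the Euclidean norm. For a vector $z$ indexed by a finite set $\mathcal A$ and $P\subseteq\mathcal A$, we write $z(P)=\sum_{a\in P}z_a$ and $P^c=\mathcal A\setminus P$.

Section II formulates the problem. Section III presents the algorithm and the main results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. System Model

The agents form the set $\mathcal V=\{1,\dots,N\}$. At step $t$ they communicate over a simple directed graph $\Gamma_t$, where $j\to i$ means that $i$ hears $j$. A link is *one-way* if its reverse is absent at that step. Otherwise the two links form a *two-way pair*.

Time is divided into consecutive windows of $T$ steps. Within a window, a link is counted once for every step at which it is present. For a fixed graph we take $T=1$.

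**Assumption 1.** The union of the graphs in each window is strongly connected.

The unknown parameter is $\theta^*(t)\in\mathbb R^M$. As in [1], agent $i$ reads

$$y_i(t)=\theta^*(t)+\zeta_i(t),\qquad \zeta_i(t)=0\ \text{ for } i\notin\mathcal B_t .$$

The adversary chooses the sets $\mathcal B_t$ and the vectors $\zeta_i(t)$ freely, subject to $|\mathcal B_t|\le f$. Agents outside $\mathcal B_t$ are called *good* at time $t$.

**Assumption 2.** For given $\Theta,\theta_1>0$, we have $\|\theta^*(t)\|\le\Theta$ and $\|\theta^*(t+1)-\theta^*(t)\|\le(1+t)^{-\theta_1}$.

**Definition 1 (Algorithm).** All agents start in the same state and run the same deterministic program. At step $t$, agent $i$

- *S1:* reads $y_i(t)$ and a local label $d_i(t)$;
- *S2:* broadcasts one message;
- *S3:* receives the multiset of messages of its in-neighbours;
- *S4:* updates its state and outputs an estimate $x_i(t)$.

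Memory and message size are unrestricted. The program may depend on $N$, $T$, $f$ and the class of networks on which it will run.

The label is either empty or a nominal out-degree. The algorithm of [2] fits this definition, and so does REWB with a common initial weight.

### B. Network Classes and Resilience Index

We study three classes of networks satisfying Assumption 1.

- $\mathcal C(k)$: labels are empty, and each window contains at most $k$ one-way links.
- $\mathcal C(k,\lambda)$: in addition, in each window at least $\lambda$ two-way pairs cross every cut of $\mathcal V$.
- $\mathcal D(k,\Delta)$: the label is an integer with $d_i^{\rm out}(t)\le d_i(t)\le\Delta$, where $d_i^{\rm out}(t)$ is the true out-degree, and $\sum_i\big(d_i(t)-d_i^{\rm out}(t)\big)\le k$ at every step.

The last class allows any number of one-way links. It describes a network in which up to $k$ links have failed without their transmitters noticing.

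**Definition 2 (Optimal resilience).** An algorithm *tolerates* $f$ on a class if $x_i(t)-\theta^*(t)\to0$ for all $i\in\mathcal V$, on every $N$-agent network of the class and for every admissible parameter and attack. Let $f^*(N,\mathcal C)$ be the largest $f$ that some algorithm tolerates on $\mathcal C$. The *optimal resilience index* is

$$s^*(\mathcal C)=\liminf_{N\to\infty} f^*(N,\mathcal C)/N .$$

## III. Results

An anonymous agent can learn which readings occur in the network. The difficulty is to learn how many agents hold each of them. The design therefore has two goals:

- *G1:* all agents find a common set of candidate counts that contains the true counts;
- *G2:* all agents select a value that is safe under every candidate.

### A. Type Counting

Fix a time $t_0$ at which a window begins. Define the *histories*

$$H_i^0=y_i(t_0),\qquad H_i^{\tau+1}=\Big(H_i^\tau,\ d_i(t_0+\tau),\ \{\!\{H_j^\tau: j\to i\text{ in }\Gamma_{t_0+\tau}\}\!\}\Big),\tag{1}$$

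where double braces denote a multiset. Put $D=(2N-1)T$.

**Lemma 1.** From $H_i^D$, every agent can compute the same set $\mathcal A$ of *types*, the same window $W$, and the same values $y_a$, $d_a(t)$ and $m_{ab}(t)$ for $a,b\in\mathcal A$ and $t\in W$, with the following property. There is a partition of $\mathcal V$ into nonempty sets $(\mathcal V_a)_{a\in\mathcal A}$ such that every agent of $\mathcal V_b$

- read $y_b$ at time $t_0$, and
- at each $t\in W$ has label $d_b(t)$ and hears exactly $m_{ab}(t)$ agents of $\mathcal V_a$.

The counts $n_a=|\mathcal V_a|$ remain unknown. Put $m_{ab}=\sum_{t\in W}m_{ab}(t)$, so that $W$ contains $m_{ab}n_b$ links from $\mathcal V_a$ to $\mathcal V_b$. Call a pair $\{a,b\}$ of distinct types *reciprocal* if $m_{ab}m_{ba}>0$.

Choose a spanning tree in each connected component of the graph of reciprocal pairs. If there is one component, choose any root. Otherwise, root each component at a type $b$ with $m_{ab}>0$ for some $a$ outside the component. Such a type exists by Assumption 1. All agents make these choices by the same rule.

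Define weights $\omega_a>0$ by

$$\omega_{\rm root}=1,\qquad m_{ab}\,\omega_b=m_{ba}\,\omega_a\ \text{ on every tree edge }\{a,b\}.\tag{2}$$

Let $\mathcal Z=\{z\in\mathbb R^{\mathcal A}: z(\mathcal A)=N,\ z_a\ge1\text{ for all }a\}$. We use three polytopes in $\mathcal Z$.

The polytope $\mathcal P_1$ is given by

$$z_b/\omega_b\le 2^k z_a/\omega_a\quad\text{for all }a,b.\tag{3}$$

The polytope $\mathcal P_2$ is given by

$$\sum_{\{a,b\}}|m_{ab}z_b-m_{ba}z_a|\le k,\tag{4}$$

$$\sum_{a\in P,\,b\notin P}\min(m_{ab}z_b,\,m_{ba}z_a)\ge\lambda\quad\text{for all }\emptyset\ne P\subsetneq\mathcal A.\tag{5}$$

The polytope $\mathcal P_3$ is given by

$$0\le d_a(t)z_a-\sum_b m_{ab}(t)z_b\le k\quad\text{for all }a\in\mathcal A,\ t\in W.\tag{6}$$

**Lemma 2.** The true count vector $n$ lies in $\mathcal P_1$ on $\mathcal C(k)$, in $\mathcal P_2$ on $\mathcal C(k,\lambda)$, and in $\mathcal P_3$ on $\mathcal D(k,\Delta)$.

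### B. Algorithm

We call the following procedure Resilient Estimation through Type Counting (RETC).

> **Algorithm 1 (RETC)**
>
> **Given:** $N$, $T$, $f$ and the network class.
>
> **Initialize:** $x_i(t)=0$ for $t<D$.
>
> **For** $t_0=0,D,2D,\dots$:
>
> 1. **Record** $y_i(t_0)$.
> 2. **Exchange** and update the histories (1) for $D$ steps.
> 3. **Compute** the types and the polytope $\mathcal P$ of the class.
> 4. **Select**, separately in each coordinate, the smallest reading $v$ such that $z(\{a:y_a\le v\})>f$ for all $z\in\mathcal P$.
> 5. **Output** the selected vector for $t_0+D\le t<t_0+2D$.

Each pass creates at most $N(D+1)$ distinct histories. Storing each once, with pointers to its constituents, gives messages of size polynomial in $N$, $T$ and $M$. Step 4 consists of at most $MN$ linear programs. The constraints (5) can be checked by a minimum-cut computation.

**Definition 3 (Separation).** A set $\mathcal P\subseteq\mathcal Z$ is *$f$-separated* if there are no $z,z'\in\mathcal P$ and $P\subseteq\mathcal A$ with both $z(P)\le f$ and $z'(P^c)\le f$.

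**Lemma 3.** Suppose that in every pass $\mathcal P$ contains $n$ and is $f$-separated. Then each selected coordinate lies between two readings of agents that were good at $t_0$. Consequently,

$$\|x_i(t)-\theta^*(t)\|\le \frac{2D}{(1+t-2D)^{\theta_1}}\quad\text{for all } i\in\mathcal V,\ t\ge2D.\tag{7}$$

Lemmas 1–3 are proved in Appendix A.

### C. Main Results

The following results hold under Assumptions 1 and 2, for algorithms in the sense of Definition 1.

**Theorem 1.** On $\mathcal C(k)$, RETC tolerates every $f<N/(2^k+1)$, with the error bound (7). Conversely, if $k\ge1$ and $N\ge2^{k+2}+3k$, then

$$f^*(N,\mathcal C(k))<\frac{N}{2^k+1}+4k .$$

Hence, for every $k\ge0$,

$$s^*(\mathcal C(k))=\frac1{2^k+1}.$$

**Theorem 2.** Let $k\ge0$ and $\lambda\ge1$ be integers. On $\mathcal C(k,\lambda)$, RETC tolerates every $f<N/(1+e^{k/\lambda})$, with the error bound (7), and

$$\frac1{1+e^{k/\lambda}}\le s^*(\mathcal C(k,\lambda))\le\frac1{1+2^{\lfloor k/(\lambda+2)\rfloor}} .$$

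If $\lambda\to\infty$ and $k/\lambda\to x\in[0,\infty)$, then $s^*(\mathcal C(k,\lambda))\to1/(1+e^{x})$.

**Theorem 3.** Fix integers $\Delta\ge3$ and $k\ge1$. On $\mathcal D(k,\Delta)$, RETC tolerates every $1\le f<N$ satisfying

$$(N-f)^2>4kf^3\Delta^{f+1},\tag{8}$$

with the error bound (7). As $N\to\infty$,

$$f^*(N,\mathcal D(k,\Delta))=2\log_\Delta N+O(\log\log N).$$

**Corollary 1.** Suppose the agents hold constant inputs in $[0,1]$ and must all approximate their average. The smallest asymptotic error that can be guaranteed on $\mathcal C(k)$ for all $N$ is $\frac12-\frac1{2^k+1}$.

Theorems 1 and 2 and the corollary are proved in Appendix C, and Theorem 3 in Appendix D.

**Remark 1.** For $T=1$, each impossibility proof uses one fixed graph, a constant parameter and a fixed attacked set. It applies even to a program written for that graph. In Theorem 1 all out-degrees are at most five. In Theorem 3 every agent holds its true out-degree except one, whose label is too large by one. Thus no deterministic anonymous modification of REWB keeps a positive worst-case resilience index under one link failure.

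**Remark 2.** RETC needs no change if the good readings carry noise of at most $\varepsilon$ per coordinate. By the first assertion of Lemma 3, the error bound grows by at most $\varepsilon$ per coordinate.

**Remark 3.** Anonymity and determinism are essential. If distinct identifiers or independent continuous random marks are placed in $H_i^0$, every type contains one agent. Any minority can then be tolerated.

## IV. Numerical Examples

The values in this section come from exact calculation. For $N=10^4$, Theorem 1 gives the following bounds.

| One-way links $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| RETC tolerates | 3333 | 1999 | 1111 | 303 | 9 |
| No algorithm exceeds | 3337 | 2007 | 1123 | 323 | 49 |

Linear consensus can weight the agents far more unevenly than RETC does, even for $k=1$. Join agents $1,\dots,140$ in a two-way path, and let agent 1 also hear agent 140. Attach the other 9860 agents to agent 1 as a second two-way path.

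The iteration $x_i\leftarrow x_i+\beta\sum_{j\to i}(x_j-x_i)$ conserves $\sum_i\pi_ix_i$, where $\pi_i=i$ on the first path and $\pi_i=1$ on the second. The 140 agents of the first path carry weight $9870>9860$, which is a majority. On the same network, RETC tolerates 3333 spoofed sensors.

To see where the factor two comes from, take the network of Appendix B with $J=r=\mu=1$ and tails of length 3 at level 1. Its sides have layer sizes $(1,2,1,1,1,1)$ and $(1,2,2,2,2,2)$. If the seven agents of the smaller side receive a common false reading, (2) assigns weights proportional to $(1,2,2,2,2,2)$ on both sides. The one-way link makes every agent behind it count twice, so seven attacked agents tie with eleven good ones.

## V. Conclusion

We have quantified the cost of directed communication for deterministic anonymous estimation under sensor spoofing. Without out-degrees, each one-way link halves the tolerable ratio of attacked to good agents in the worst case, and edge connectivity slows this loss. Exact out-degrees remove the loss. With bounded out-degrees, however, one unnoticed link failure leaves only logarithmic worst-case resilience.

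Two questions remain open: the exact index for each finite $\lambda\ge2$, and whether a recursion storing only a few vectors per agent can attain $1/(2^k+1)$.

## Appendix A

**Proof of Lemma 1.** Fix $j$, and consider the set of agents whose current history contains $H_j^{NT}$ as a nested constituent. This set never shrinks. By Assumption 1 it gains an agent in every window until it equals $\mathcal V$.

Thus $H_i^D$ contains every $H_j^\tau$ with $\tau\le NT$. Conversely, every nested history is the true history of some agent, and its depth reveals $\tau$. Each agent therefore knows the sets $\mathcal A_\tau=\{H_j^\tau:j\in\mathcal V\}$ for $\tau\le NT$.

Equality of histories partitions $\mathcal V$, and this partition can only become finer as $\tau$ grows. Since $1\le|\mathcal A_\tau|\le N$, there is a first $q\in\{0,\dots,N-1\}$ with $|\mathcal A_{qT}|=|\mathcal A_{(q+1)T}|$. Take $\mathcal A=\mathcal A_{qT}$, and let $W$ be the window starting at $t_0+qT$.

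The partition does not change during $W$. By (1), agents of one type then have equal labels and hear equal multisets of types at each step of $W$. These data, and the readings $y_a$, can be read from $\mathcal A_{(q+1)T}$. ∎

**Proof of Lemma 2.** Clearly $n\in\mathcal Z$. Put $e_{ab}=|m_{ab}n_b-m_{ba}n_a|$, which is an integer. Two-way pairs cancel in this difference, so on $\mathcal C(k)$,

$$\sum_{\{a,b\}}e_{ab}\le k.\tag{9}$$

Let $\sigma_a=n_a/\omega_a$. On a tree edge, in either direction, (2) gives

$$\frac{\sigma_b}{\sigma_a}=\frac{m_{ab}n_b}{m_{ba}n_a}\le1+e_{ab}\le2^{e_{ab}},$$

because the denominator is a positive integer. If $a$ and $b$ lie in one tree, multiplying along the path between them and using (9) gives $\sigma_b/\sigma_a\le2^k$.

Now let $a$ and $b$ lie in different trees, with roots $a_0$ and $b_0$. There is a type $c$ outside the tree of $b_0$ with $m_{cb_0}>0$. This pair is not reciprocal, so $m_{b_0c}=0$ and $e_{cb_0}=m_{cb_0}n_{b_0}$. Hence

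$$\sigma_{b_0}/\sigma_{a_0}=n_{b_0}/n_{a_0}\le e_{cb_0}\le2^{e_{cb_0}} .$$

Multiply this by the bounds along the tree paths from $a$ to $a_0$ and from $b_0$ to $b$. No pair is used twice, so again $\sigma_b/\sigma_a\le2^k$. Thus $n\in\mathcal P_1$.

On $\mathcal C(k,\lambda)$, condition (4) is (9). Condition (5) holds because at most $\min(m_{ab}n_b,m_{ba}n_a)$ two-way pairs join $\mathcal V_a$ to $\mathcal V_b$.

On $\mathcal D(k,\Delta)$, condition (6) holds because $\sum_bm_{ab}(t)n_b$ is the sum of the true out-degrees in $\mathcal V_a$. ∎

**Proof of Lemma 3.** Work in one coordinate. Separation with $P=\emptyset$ gives $N>f$, so the largest reading passes the test in Step 4 and $v$ exists.

Since $n\in\mathcal P$, more than $f$ agents read at most $v$, and one of them is good. By the minimality of $v$, some $z\in\mathcal P$ has $z(\{a:y_a<v\})\le f$. Separation then gives $n(\{a:y_a\ge v\})>f$, so some good agent reads at least $v$.

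Good agents read $\theta^*(t_0)$, which is therefore the selected vector. It is used only while $t-t_0<2D$, and Assumption 2 gives (7). ∎

## Appendix B

This appendix contains two intermediate lemmas and the networks used for Theorems 1 and 2.

**Lemma 4.** Let $\kappa\ge1$, and suppose $z_bz'_a\le\kappa^2z_az'_b$ for all $z,z'\in\mathcal P$ and $a,b\in\mathcal A$. Then, for all $z,z'\in\mathcal P$ and $P\subseteq\mathcal A$,

$$z(P)+z'(P^c)\ge \frac{2N}{1+\kappa}.\tag{10}$$

In particular, $\mathcal P$ is $f$-separated whenever $f<N/(1+\kappa)$.

*Proof.* Put $p=z(P)$, $q=z'(P^c)$ and $u=(p+q)/2$. Summing the hypothesis over $a\in P$ and $b\notin P$ gives $(N-p)(N-q)\le\kappa^2pq$. Therefore

$$N^2-2Nu\le(\kappa^2-1)pq\le(\kappa^2-1)u^2 .$$

This gives $(N-u)^2\le\kappa^2u^2$, and (10) follows. ∎

**Lemma 5.** Consider a fixed digraph with fixed labels, split into two sides $S$ and $L$. Suppose its agents are coloured so that:

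1. agents of one colour have the same label;
2. the numbers of in-neighbours of each colour that an agent has on its own side, and on the other side, depend only on the agent's colour;
3. some colour occurs on both sides.

Then no algorithm tolerates $|S|$ on this graph. The same holds if the links are present only at the first step of each window.

*Proof.* Fix $v$ with $0<\|v\|\le\Theta$, and consider two runs with $\mathcal B_t=S$.

- In run 1, $\theta^*\equiv0$ and the agents of $S$ read $v$.
- In run 2, $\theta^*\equiv v$ and the agents of $S$ read $0$.

Call the pair (colour, reading) an agent's signature. In either run, two agents have the same reading exactly when they are on the same side. By conditions 1 and 2, an agent's signature determines its label and the multiset of signatures it hears, by the same rule in both runs.

By induction on $t$, an agent's state is therefore a function of its signature, and this function is the same in both runs.

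Choose $i\in L$ and $j\in S$ of one colour. Agent $i$ in run 1 and agent $j$ in run 2 both read $0$, so they produce identical estimates. These estimates cannot converge both to $0$ and to $v$. ∎

**The layered networks.** Choose integers $J\ge0$ and $r\ge1$, and a positive multiple $\mu$ of $r^J$. Put $\gamma=1+1/r$. Each side consists of layers coloured $\beta_0,\alpha_0,\beta_1,\dots,\alpha_{J-1},\beta_J$, with the following sizes.

| | $\beta_j$ | $\alpha_j$ |
|---|---|---|
| Side $S$ | $\mu$ | $\mu\gamma$ |
| Side $L$ | $\mu\gamma^j$ | $\mu\gamma^{j+1}$ |

The links are as follows.

- Join the two $\beta_0$ layers by a two-way perfect matching.
- On each side, join $\beta_j$ to $\alpha_j$ by disjoint two-way copies of the complete bipartite graph $K_{r,r+1}$ covering both layers.
- On each side, join $\alpha_j$ to $\beta_{j+1}$ by a two-way matching that covers $\beta_{j+1}$.
- In $L$ this matching is perfect. In $S$ it misses $\mu/r$ agents of $\alpha_j$. Let each of these hear one agent of the layer $\beta_{j+1}$ of $S$ through a one-way link.

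The two-way pairs connect the network, and there are $J\mu/r$ one-way links.

On both sides, an $\alpha_j$ agent hears $r$ agents of $\beta_j$ and one of $\beta_{j+1}$. A $\beta_j$ agent hears $r+1$ agents of $\alpha_j$ if $j<J$, one of $\alpha_{j-1}$ if $j>0$, and one $\beta_0$ agent of the other side if $j=0$. Hence Lemma 5 applies, with empty labels.

We may also add *tails of length $\ell$ at level $j$*. This means hanging a two-way path of $\ell$ new agents from every $\beta_j$ agent on both sides. A new agent is coloured by $j$ and its position on the path. The conditions of Lemma 5 are preserved, while $S$ gains $\ell\mu$ agents and $L$ gains $\ell\mu\gamma^j$. With tails at level $J$,

$$\frac{|S|}{N}\longrightarrow\frac1{1+\gamma^J}\qquad\text{as }\ell\to\infty.\tag{11}$$

If $T>1$, these networks are activated only at the first step of each window.

## Appendix C

**Proof of Theorem 1.**

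*Step 1: sufficiency.* For $z,z'\in\mathcal P_1$, (3) gives $z_b/z_a\le2^k\omega_b/\omega_a$ and $z'_a/z'_b\le2^k\omega_a/\omega_b$. Multiplying these shows that Lemma 4 applies with $\kappa=2^k$. Lemmas 2 and 3 now give the first assertion.

*Step 2: the index.* Take the layered network with $r=\mu=1$ and $J=k$. It has $k$ one-way links and $\gamma=2$. Lemma 5 and (11) give $s^*\le1/(2^k+1)$, which matches Step 1.

*Step 3: every admissible $N$.* Without tails, this network has $|S|=3k+1$ and $|L|=2^{k+2}-3$, for a total of $N_0=2^{k+2}+3k-2$ agents. Lengthening the tails at level $i$ by one adds $2^i+1$ agents, of which one is in $S$.

For $j\ge1$, every integer $R\in[2,2^{j+1}+2]$ is a sum of at most $j+1$ numbers of the form $2^i+1$ with $0\le i\le j$. For $j=1$ the sums are $2$, $3$, $2+2$, $2+3$ and $3+3$. For $j>1$, either $R\le2^j+2$ or $R-(2^j+1)\in[2,2^j+1]$, and induction applies.

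Given $k\ge1$ and $N\ge N_0+2$, write $N-N_0=\ell(2^k+1)+R$ with $\ell\ge0$ and $2\le R\le2^k+2$. Then

$$\ell\le\frac{N-2^{k+2}-3k}{2^k+1}\le\frac N{2^k+1}-3 .$$

We obtain a network with exactly $N$ agents and

$$|S|\le(3k+1)+\ell+(k+1)<\frac N{2^k+1}+4k .$$

Each $\beta_j$ agent carries at most one tail, so all out-degrees are at most five. Lemma 5 completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: a bound for one pair.* Let $z,z'\in\mathcal P_2$ and $\rho_a=z_a/z'_a$. For a reciprocal pair with $\rho_a<\rho_b$, put

$$p=m_{ab}z_b,\quad q=m_{ba}z_a,\quad p'=m_{ab}z'_b,\quad q'=m_{ba}z'_a .$$

Then $\rho_b=p/p'$ and $\rho_a=q/q'$. Let $u=\min(p,q)$ and $u'=\min(p',q')$. Define $c_{ab}(\xi)=u$ for $\xi<1$ and $c_{ab}(\xi)=u'$ for $\xi\ge1$. We claim that

$$\int_{\rho_a}^{\rho_b}c_{ab}(\xi)\,\frac{d\xi}{\xi}\le|p-q|+|p'-q'|.\tag{12}$$

If $\rho_a\ge1$ then $u'\le u$, and if $\rho_b\le1$ then $u\le u'$. In both cases the integral equals

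$$\min(u,u')\Big(\ln\frac pq+\ln\frac{q'}{p'}\Big)\le\min(u,u')\Big(\frac{|p-q|}{u}+\frac{|p'-q'|}{u'}\Big),$$

which gives (12). If $\rho_a<1<\rho_b$, the integral equals

$$u\ln\frac{q'}q+u'\ln\frac p{p'}\le(q'-q)+(p-p'),$$

because $u\le q$ and $u'\le p'$. This also gives (12).

*Step 2: sufficiency.* For $\rho_{\min}<\xi<\rho_{\max}$, apply (5) to $P=\{a:\rho_a\le\xi\}$, using $z$ if $\xi<1$ and $z'$ otherwise. Pairs that are not reciprocal contribute zero. Hence the sum of $c_{ab}(\xi)$ over reciprocal pairs with $\rho_a\le\xi<\rho_b$ is at least $\lambda$.

Integrating against $d\xi/\xi$, and using (12) and (4), gives

$$\lambda\ln(\rho_{\max}/\rho_{\min})\le2k .$$

Thus Lemma 4 applies with $\kappa=e^{k/\lambda}$. Lemmas 2 and 3 give the tolerance claim and the lower bound on $s^*$.

*Step 3: necessity.* Take a layered network in which $\mu$ is the least multiple of $r^J$ with $\mu\ge\lambda+2$, and add tails at level $J$. Each tail position on each side forms a further layer.

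Arrange every layer in a circle, and join each agent by two-way pairs to its $\lceil\lambda/2\rceil$ nearest agents in each direction. Every layer has more than $2\lceil\lambda/2\rceil$ agents, so this circulant graph is $2\lceil\lambda/2\rceil$-regular and $2\lceil\lambda/2\rceil$-edge-connected [16]. Regularity preserves the conditions of Lemma 5.

A cut either splits a layer or separates two adjacent layers, and adjacent layers are joined by at least $\mu$ two-way pairs. The network therefore lies in $\mathcal C(k,\lambda)$ whenever $J\mu/r\le k$. In that case, Lemma 5 and (11) give

$$s^*(\mathcal C(k,\lambda))\le\frac1{1+(1+1/r)^J}.$$

The choice $r=1$, $J=\lfloor k/(\lambda+2)\rfloor$ gives the stated upper bound. Together with Step 2, it also gives the limit for $x=0$.

For $x>0$, fix $r$ and put $J=\lceil rx\rceil-1$. Since $\mu/\lambda\to1$ and $J/r<x$, we have $J\mu/r\le k$ for all large $\lambda$. Finally, $(1+1/r)^J\to e^x$ as $r\to\infty$. Hence $\limsup s^*\le1/(1+e^x)$, which matches Step 2. ∎

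**Proof of Corollary 1.** Let each agent output the midpoint of the range of $\sum_az_ay_a/N$ over $z\in\mathcal P_1$. This range contains the true average. Since $0\le y_a\le1$, (10) bounds its length by

$$\max_{z,z',P}\frac{z'(P)-z(P)}N\le1-\frac2{2^k+1}.$$

Conversely, use the networks of Theorem 1 and the two runs of Lemma 5, with inputs $0$ and $1$. The averages are $|S|/N$ and $1-|S|/N$, yet an agent of the first run and an agent of the second produce identical outputs. One of them has asymptotic error at least $\frac12-|S|/N$. Now apply (11). ∎

## Appendix D

**Proof of Theorem 3.**

*Step 1: sufficiency.* Assume (8). Suppose, for a contradiction, that $z,z'\in\mathcal P_3$ satisfy $z(P)\le f$ and $z'(P^c)\le f$. Both $P$ and $P^c$ are nonempty, since $f<N$. Also $|P|\le f$, and every type with $z'_a>f$ lies in $P$.

Let $R=\max_az'_a/z_a$, attained at $a^*$. Then $R\ge z'(P)/z(P)\ge(N-f)/f$, so (8) gives

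$$R^2>4kf\Delta^{f+1}.\tag{13}$$

In particular, $R>2f$.

Put $g=Rz-z'\ge0$. Write $a\to b$ if $m_{ab}(t)\ge1$ for some $t\in W$. This digraph on the types is strongly connected. For such an arc and such a step $t$, (6) gives

$$z'_b\le\Delta z'_a,\qquad g_b\le\sum_cm_{ac}(t)g_c\le d_a(t)g_a+k\le\Delta g_a+k.\tag{14}$$

Fix $c\in P^c$. We have $z'_c\le f$ and $z'_{a^*}\ge R$. On a simple path from $c$ to $a^*$, take the first type with $z'>R/2$ and the last earlier type with $z'\le f$. Let $p$ be the number of types strictly between them. These types satisfy $f<z'\le R/2$, and (14) gives

$$f\Delta^{p+1}\ge R/2 .$$

Next, $g_{a^*}=0$ and $g_c\ge R-f>R/2$. On a simple path from $a^*$ to $c$, let $q$ be the number of types before the first one with $g\ge R/2$. These types satisfy $z'=Rz-g>R/2$, and (14) gives

$$R/2\le k(1+\Delta+\dots+\Delta^{q-1})\le k\Delta^q .$$

The two groups of types are disjoint subsets of $P$, so $p+q\le f$. Multiplying the two bounds contradicts (13).

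Thus $\mathcal P_3$ is $f$-separated, and Lemmas 2 and 3 apply. Solving (8) gives $f^*\ge2\log_\Delta N-O(\log\log N)$.

*Step 2: a digraph of colours.* For the converse, let $N$ be large and put

$$K=\lceil\log_\Delta N\rceil+2\Delta-2,\qquad \nu=2K+1,\qquad X=\lfloor(N-2)/\nu\rfloor-2\ge2 .$$

Define $h_j=0$ for $1\le j<\Delta$, and $h_j=\lceil X/\Delta^{K+1-j}\rceil$ for $\Delta\le j\le K+1$. This sequence is nondecreasing, equals $1$ for $\Delta\le j\le2\Delta-1$, and ends at $X$.

Call $j\in[\Delta,K]$ *steep* if $h_{j+1}>h_j$, and put $c_j=\Delta h_j-h_{j+1}$. Since $h_j=\lceil h_{j+1}/\Delta\rceil$, we have $0\le c_j\le\Delta-1$. The first steep index $j_0$ has $h_{j_0}=1$ and $h_{j_0+1}\ge2$. Hence $j_0\ge2\Delta-1$ and $c_{j_0}\le\Delta-2$.

Let $Q$ have the $\nu$ vertices $a_1,\dots,a_K,\bar a_1,\dots,\bar a_K$ and $o$. We also write $o$ as $a_{K+1}$ or $\bar a_{K+1}$. The arcs are:

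- $a_j\to a_{j+1}$ and $\bar a_j\to\bar a_{j+1}$, for $1\le j\le K$;
- $a_j\to a_i$ and $\bar a_j\to\bar a_i$, for steep $j$ and $c_j+1\le i\le c_j+\Delta-1$;
- $o\to a_1$, $o\to\bar a_1$ and $\bar a_{\Delta-1}\to\bar a_1$.

This digraph is simple and strongly connected, and its out-degrees $\deg(a)$ are at most $\Delta$.

Assign the sizes $n_{a_j}=1+h_j$ and $n_{\bar a_j}=1+2X-h_j$, which agree at $o$. Since $h_{c+1}+\dots+h_{c+\Delta-1}=c$ for $0\le c\le\Delta-1$, substitution gives

$$\sum_{b:\,a\to b}n_b-\deg(a)\,n_a=\begin{cases}+1,&a=a_{\Delta-1},\\-1,&a=\bar a_{\Delta-1},\\0,&\text{otherwise.}\end{cases}\tag{15}$$

*Step 3: the network.* Side $S$ is a copy of $Q$. Side $L$ has $n_a$ agents of colour $a$.

For each $a$, take all agents of $L$ whose colour is an out-neighbour of $a$ in $Q$, and distribute them as listeners among the agents of colour $a$ in $L$. By (15), each agent of colour $a$ can be given $\deg(a)$ listeners, with two exceptions. The unique agent of colour $a_{\Delta-1}$ gets two instead of one. One agent of colour $\bar a_{\Delta-1}$ gets one instead of two.

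We make the distribution so that the following hold.

1. Every agent of colour $a_j$, $j\le K$, has a listener of colour $a_{j+1}$. This is possible because $n_{a_{j+1}}\ge n_{a_j}$.
2. The agents of colours $\bar a_1,\dots,\bar a_{\Delta-1}$ form a single directed cycle $Z$. This is possible because these colours form a cycle in $Q$ and all have size $2X+1$.
3. Every agent of colour $\bar a_{j_0}$ has a listener on $Z$. This is possible because $c_{j_0}+1\le\Delta-1$ and $n_{\bar a_{j_0}}=2X$.

These conditions concern different transmitting colours and prescribe one listener per transmitter, so they are compatible.

Finally, let the agent of colour $a_{\Delta-1}$ on each side be heard by all agents of colour $a_\Delta$ on the other side. Its out-degree becomes $1+2=3$ in $S$ and $2+1=3$ in $L$.

Give colour $a_{\Delta-1}$ the label $3$, and every other colour $a$ the label $\deg(a)$. Each label then equals the true out-degree, except at one agent, where it is larger by one.

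For each arc $a\to b$ of $Q$, every agent of colour $b$ hears exactly one agent of colour $a$ on its own side. Every agent of colour $a_\Delta$ also hears one agent of colour $a_{\Delta-1}$ on the other side. So the conditions of Lemma 5 hold.

*Step 4: strong connectivity.* Side $S$ is strongly connected and links cross in both directions, so it suffices to treat $L$. Let $w$ be its unique agent of colour $a_1$.

A walk in $Q$ can be followed backwards in $L$ from any agent of its final colour. Hence $w$ reaches every agent of $L$, and some agent of $Z$ reaches $w$. It remains to show that every agent reaches $Z$.

- An agent of colour $o$ has two listeners. At most one is $w$, so at least one is on $Z$.
- An agent of colour $a_j$ reaches colour $o$ by condition 1.
- An agent of colour $\bar a_j$ with $\Delta\le j\le j_0$ reaches colour $\bar a_{j_0}$, and then reaches $Z$ by condition 3.
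- For $j>j_0$, an agent of colour $\bar a_j$ has a listener. Its colour is $\bar a_{j+1}$, or $\bar a_i$ with $i\le2\Delta-2<j_0$. Downward induction on $j$ completes the argument.

*Step 5: exactly $N$ agents.* The network so far has $\sum_a(1+n_a)=\nu(X+2)$ agents. The shortfall $E=N-\nu(X+2)$ lies in $[2,\nu+1]$.

For an arc $a\to b$ of $Q$, we may subdivide all $1+n_b$ corresponding links, using agents of a new colour with label $1$. This preserves strong connectivity, the existing out-degrees and the conditions of Lemma 5. It adds one agent to $S$, and it can be repeated.

The arc $o\to a_1$ supplies the increment $2$. The arcs $a_{j-1}\to a_j$ with $j>\Delta$ supply the increments $h_j+2$. These run from $3$ to $X+2\ge E$, with consecutive ratios at most $\Delta$.

Starting from $E-2$, repeatedly subtract the largest increment $h_j+2$ that fits. Each subtraction removes at least a $1/\Delta$ fraction of the remainder, so after $O(\log\nu)$ subtractions the remainder is at most $2$. Adding back the reserved $2$ leaves $2$, $3$ or $4$, which takes at most two more increments.

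The resulting network lies in $\mathcal D(1,\Delta)\subseteq\mathcal D(k,\Delta)$, has exactly $N$ agents, and satisfies

$$|S|=\nu+O(\log\nu)=2\log_\Delta N+O(\log\log N).$$

Lemma 5 gives $f^*<|S|$, which matches Step 1. ∎
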